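# THE WEAKEST LINK: THE COST OF CERTIFYING THE PERTURBATION MARGIN OF A DENSITY-BASED CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density-based clustering that is exact for the stored coordinates can change when the points are rounded or measured again. Its margin is the smallest displacement per point that can change it. The paper *The Missing Link* reads a lower bound on the margin from the minimum spanning tree. We determine how far this bound can be improved when the distance threshold is given. For $N$ points, the bound loses a factor of $\Theta(N)$ in the worst case. We give a certificate that loses only $O(r)$ in time $2^{N/r}$ times a polynomial, for every $r\ge\sqrt N$, and hence $O(N/\log N)$ in polynomial time. Under the exponential time hypothesis, no polynomial-time algorithm achieves $o(N/\log N)$ in three or more dimensions. Already in the plane, a factor of $N^{1-\eta}$ is NP-hard for every $\eta>0$. The same construction shows that worst-case connectivity under uncertainty has no polynomial-time approximation scheme for disjoint congruent disks, unless P = NP.

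## 1 INTRODUCTION

Density-based clustering joins two points if a chain of short steps through dense regions leads from one to the other (Ester et al., 1996; Campello et al., 2013). The clusters at a threshold ε are obtained by cutting a minimum spanning tree (MST). Anonymous (2027) certifies such a clustering and, in Proposition 3 of that paper, extends the certificate to uncertain coordinates. Let $a$ be the heaviest tree weight that the cut keeps and $b$ the lightest that it removes. Moving every point by at most δ changes every weight by at most $2\delta$. The clustering therefore survives all displacements below

$$\delta_0=\tfrac12\min\{\varepsilon-a,\ b-\varepsilon\}.$$

We call $\delta_0$ the tree margin. The cited proposition states it for a threshold in the middle of a certified interval. In DBSCAN the threshold is given, and it can be much closer to $a$ than to $b$.

The tree margin treats the weights as if each could change independently. Geometry forbids this: a point between two others cannot move away from both. Splitting a cluster means stretching all edges of some cut at once, and these edges can obstruct each other. We ask whether an efficient certificate can use such obstructions.

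In the worst case, it can use very little of them. We fold parallel chains of points so that a long row of edges belongs to a cut exactly when the cut violates a logical constraint. Stretching the whole row moves its ends far, whereas a row with regular interruptions is cheap to stretch. The true margin then encodes satisfiability with a gap that is almost linear in $N$.

We prove the following.

- At a given threshold, the tree margin is within a factor $2N+4$ of the true margin, and a linear loss occurs in the plane. If the threshold may be chosen freely, the loss is at most six (Proposition 1).
- For $N\ge16$ and every integer $r\ge\sqrt N$, a factor $14r$ can be certified in time $2^{N/r}$ times a polynomial, in every dimension (Theorem 1).
- A factor $N^{1-\eta}$ is NP-hard in the plane (Theorem 2). The construction also gives hardness of approximation for the worst-case connectivity problem of Chambers et al. (2017) (Corollary 1).
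- In three or more dimensions and under the exponential time hypothesis, the best factor in polynomial time is $\Theta(N/\log N)$. A factor $O(N^\beta)$ with $1/2\le\beta<1$ costs time $2^{\Theta(N^{1-\beta})}$ (Theorems 1 and 3).

## 2 PRELIMINARIES

Let $X=(x_1,\dots,x_N)$ be points in $\mathbb R^d$, not necessarily distinct, and let $1\le\mu<N$. Write $\kappa(i)$ for the distance from $x_i$ to its μ-th nearest other point. The mutual-reachability weight is

$$w(i,j)=\max\{\kappa(i),\kappa(j),\|x_i-x_j\|\}.$$

The graph at level $s$ joins the pairs with $w(i,j)\le s$. The clusters at threshold $\varepsilon>0$ are the components of the graph at level ε. This is DBSCAN*, with noise points counted as clusters of size one. For $\mu=1$, the weights are the Euclidean distances, and we obtain single linkage.

The number $a$ is the least level at which all clusters are connected, and $b$ is the least weight between two clusters. We put $a=-\infty$ if all clusters are single points and $b=\infty$ if there is only one cluster.

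**Margin.** A δ-perturbation moves every point by at most δ, after which all weights are recomputed. It *merges* if it creates an edge at level ε between two clusters. It *splits* if it disconnects the graph induced on a cluster. Let $\delta_{\rm merge}$ and $\delta_{\rm split}$ be the infima of the δ for which these events are possible. The clustering changes exactly when one of them occurs, so its margin is

$$\delta^*=\min\{\delta_{\rm merge},\delta_{\rm split}\}.$$

An algorithm *certifies a factor* $R$ if it always returns a number $\hat\delta$ with $\hat\delta\le\delta^*\le R\hat\delta$. Inputs are rational and algorithms are deterministic.

**Hard problems.** A formula is monotone if each clause has only positive or only negative literals. We use two known results.

1. Monotone 3-SAT is NP-complete when the formula comes with a crossing-free drawing of the following kind (de Berg & Khosravi, 2012; we rotate their picture). Variables are disjoint segments on the vertical axis. Each clause is a vertical segment, joined to its at most three variables by horizontal legs. Positive clauses lie to the right of the axis and negative clauses to the left.
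2. The exponential time hypothesis (ETH) implies that, for some $c>0$, 3-SAT with $m$ clauses cannot be decided in time $O(2^{cm})$ (Impagliazzo et al., 2001).

## 3 CERTIFYING THE MARGIN AT A GIVEN THRESHOLD

### 3.1 What the tree margin loses

**Proposition 1 (loss of the tree margin).**

(a) *Always $\delta_0\le\delta^*\le(2N+4)\delta_0$.*

(b) *For every fixed μ, there are arbitrarily large planar inputs with $\delta_0>0$ and $\delta^*=\Omega(N)\,\delta_0$.*

(c) *If $a$ and $b$ are finite, the supremum of $\delta^*$ over the positive thresholds in $[a,b)$ lies between $(b-a)/4$ and $3(b-a)/2$. For $\mu=1$ it is at most $(b-a)/2$.*

Merging is a local operation, and the tree margin predicts it up to a constant. The linear loss comes from splitting. A dilation stretches all edges at once, but its displacement grows with the size of the region that it covers. All proofs are in Section A.

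### 3.2 A better certificate

**Theorem 1 (trading time for accuracy).** *Let $N\ge16$, let $r\ge\sqrt N$ be an integer, and let $d$ and μ be arbitrary. A factor $14r$ can be certified in time $2^{N/r}$ times a polynomial in the input size. In particular, a factor $O(N/\log N)$ can be certified in polynomial time.*

To test a displacement δ, we divide each cluster into its components at level $\varepsilon-2\delta$. No δ-perturbation can break these parts. A part with at most $r$ points can be detached by a local dilation. If there is no such part, the cluster has at most $N/r$ parts, and we test every bipartition of them with a linear program. A second, much smaller dilation pays for the linearization error.

## 4 LOWER BOUNDS

### 4.1 Folding parallel wires

**Layouts.** A layout is a finite family of vertex-disjoint, connected, finite subgraphs of the grid $\mathbb Z^2$ or $\mathbb Z^3$, each with at least one edge. We call them *blocks* and use coordinates $x,y,z$. The height of a point is its $y$-coordinate. A *slab* is the region between two consecutive integer values of $x$.

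The layout also specifies edge-disjoint *stations*. A station is a sequence $e_0,\dots,e_h$ of block edges, with $h\in\{2,4\}$, that cross one slab in the plane $z=0$ at increasing heights. No other block edge in that plane crosses the slab between them. Consecutive edges of a station belong to different blocks, which we call neighbors. We require the neighbor relation to connect all blocks, of which there are at least two.

Color each block with one of two colors. A station *alternates* if every two consecutive edges have different colors. A coloring is *good* if it uses both colors and no station alternates.

**From a layout to points.** Fix an integer $L\ge10$. Multiply $y$ and $z$ by ten. Stretch the slabs that contain a station to width $8L+4$, and all other slabs to width two.

Consider a station whose edges now have heights $y_0<\dots<y_h$. Choose the origin of $x$ so that its slab is $-2\le x\le8L+2$. Let $\pi(x)$ be the distance from $x$ to $2h\mathbb Z$, and put $y_i^-=y_0-2(h-i)$. Over $0\le x\le8L$, replace $e_i$ by the layer

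$$F_i=\{(x,y_i):\pi(x)\le i\}\ \cup\ \{(x,y_i^-):\pi(x)\ge i\}\ \cup\ \{(x,y):\pi(x)=i,\ y_i^-\le y\le y_i\}.$$

The layers of one station form a *fold* (Figure 1). The point set $X_L$ consists of all points of the resulting drawing whose coordinates lie in $\frac12\mathbb Z$, each taken μ times.

```
--C--C--C--C--C--C--C--C--C--
        |           |
--B--B  C  B--B--B  C  B--B--
     |  |  |     |  |  |
--A  B  C  B  A  B  C  B  A--    height y_0
  |  |     |  |  |     |  |
  A  B--B--B  A  B--B--B  A
  |           |           |
  A--A--A--A--A--A--A--A--A
```

*Figure 1: A fold of three wires, not to scale. Adjacent columns are one unit apart. Separating B from both A and C requires widening every gap of the middle row. Separating B from only one of them requires widening at most two consecutive gaps.*

**Lemma 1 (folds).** *Embed $X_L$ in $\mathbb R^d$, where $d$ is at least the dimension of the layout, and let $\varepsilon=1+1/(4L^2)$. Then $X_L$ is one cluster, $a=1$, and $\delta_0=1/(8L^2)$.*

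(a) *Given a good coloring and $0<s\le1/100$, some $3s$-perturbation puts all points of different colors at distance at least $1+s$. Hence $\delta^*\le6\delta_0$.*

(b) *If there is no good coloring, $X_L$ remains one cluster under every $1/(4L)$-perturbation. Hence $\delta^*\ge2L\delta_0$.*

**Encoding a formula.** Take a monotone formula, and repeat literals so that every clause has three. We use one block for each variable and two further blocks $S$ and $T$. The stations carry the following sequences of blocks:

$$\begin{aligned}
&(S,v,T) &&\text{for every variable } v,\\
&(u,S,v,S,v') &&\text{for every clause } u\vee v\vee v',\\
&(u,T,v,T,v') &&\text{for every clause } \neg u\vee\neg v\vee\neg v'.
\end{aligned}\tag{1}$$

If $S$ and $T$ have the same color, the first kind of station forces that color on every variable. A good coloring therefore separates $S$ from $T$. Read the color of $S$ as true. A clause station then alternates exactly when its clause is false. Thus a good coloring exists if and only if the formula is satisfiable.

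### 4.2 Hardness in the plane

**Theorem 2 (an almost linear gap).** *Fix $d\ge2$, $\mu\ge1$ and $0<\eta<1$. On inputs with $\delta_0>0$, it is NP-hard to distinguish*

$$\delta^*\le6\delta_0\qquad\text{from}\qquad\delta^*>6N^{1-\eta}\delta_0 .$$

*Hence no polynomial-time algorithm certifies a factor $N^{1-\eta}$ unless P = NP.*

The large margins correspond to unsatisfiable formulas. Unless NP = coNP, they therefore have no short proofs that can be checked in polynomial time, even if unlimited time is spent on finding the proofs.

The hardness also persists if only large changes of the clustering count. Add $50N$ copies of one point of $S$ and $50N$ copies of one point of $T$. The perturbation of Lemma 1(a) then creates two clusters that each hold more than 49% of the points.

Chambers et al. (2017) define *worst-case connectivity with uncertainty*: given regions in the plane, find the least length such that every choice of one point per region has a spanning tree with no longer edge.

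**Corollary 1 (two related problems).** *Unless P = NP, no polynomial-time algorithm approximates*

(a) *worst-case connectivity with uncertainty within a factor $1.005$, even for pairwise disjoint congruent disks;*

(b) *the supremum in Proposition 1(c) within a constant factor below $7/6$, even for $d=2$ and $\mu=1$.*

### 4.3 A matching bound in three dimensions

**Theorem 3 (optimality of Theorem 1).** *Assume ETH, and fix $d\ge3$ and $\mu\ge1$.*

(a) *No polynomial-time algorithm certifies a factor $o(N/\log N)$.*

(b) *For fixed $1/2\le\beta<1$, no algorithm certifies a factor $O(N^\beta)$ in time $2^{o(N^{1-\beta})}$ times a polynomial.*

In three dimensions, wires can pass each other, and all folds fit into one slab. A formula with $m$ clauses then gives a gap of order $L$ with only $O(mL+m^2)$ points.

## 5 RELATED WORK

**Stability of a result.** The closest work is Proposition 3 of Anonymous (2027), which supplies the bound $\delta^*\ge\delta_0$ and its proof. The margin is an instance of structural tolerance, which can be computed efficiently for Delaunay triangulations (Abellanas et al., 1999). Ackerman & Moore (2016) study the robustness of linkage methods when the dissimilarities themselves are perturbed.

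**Uncertain points.** Chambers et al. (2017) prove NP-hardness for the best-case connectivity problem and give approximation algorithms for the worst-case problem. We know of no earlier hardness result for the latter. Dorrigiv et al. (2015) prove hardness for maximizing the total MST weight over disks. That objective adds up local contributions, whereas here one whole cut has to open.

**Techniques.** Rows of edges that resist expansion, and the linearization of distance constraints, are standard in the study of jammed packings (Donev et al., 2004). Our coloring problem resembles matching cut, which is NP-complete in planar graphs (Bonsma, 2009). Trade-offs of the form $2^{N/r}$ are known for independent set (Chalermsook et al., 2013).

## 6 LIMITATIONS AND CONCLUSION

The results concern the worst case. The inputs with a large gap have a threshold close to $a$ and a diameter much larger than the threshold. The latter is necessary, since a dilation gives $\delta^*\le(\varepsilon/a-1)\operatorname{diam}X$ for $a>0$. We do not determine the exact polynomial-time factor in the plane, the cost of factors below $\sqrt N$, or the best constant for a freely chosen threshold.

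At a given threshold in three or more dimensions, and under ETH, polynomial time improves the worst-case factor of the tree margin by $\Theta(\log N)$ and no more.

## REFERENCES

M. Abellanas, F. Hurtado, and P. A. Ramos. Structural tolerance and Delaunay triangulation. *Information Processing Letters*, 71, 1999.

M. Ackerman and J. Moore. When is clustering perturbation robust? arXiv:1601.05900, 2016.

Anonymous. The missing link: Certifying and repairing approximate density-based clustering. Submitted to *ICLR*, 2027.

P. Bonsma. The complexity of the matching-cut problem for planar graphs and other graph classes. *Journal of Graph Theory*, 62, 2009.

R. Campello, D. Moulavi, and J. Sander. Density-based clustering based on hierarchical density estimates. In *PAKDD*, 2013.

P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. In *FOCS*, 2013.

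E. Chambers, A. Erickson, S. Fekete, J. Lenchner, J. Sember, V. Srinivasan, U. Stege, S. Stolpner, C. Weibel, and S. Whitesides. Connectivity graphs of uncertainty regions. *Algorithmica*, 78, 2017.

M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry & Applications*, 22, 2012.

A. Donev, S. Torquato, F. Stillinger, and R. Connelly. A linear programming algorithm to test for jamming in hard-sphere packings. *Journal of Computational Physics*, 197, 2004.

R. Dorrigiv, R. Fraser, M. He, S. Kamali, A. Kawamura, A. López-Ortiz, and D. Seco. On minimum- and maximum-weight minimum spanning trees with neighborhoods. *Theory of Computing Systems*, 56, 2015.

M. Ester, H.-P. Kriegel, J. Sander, and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*, 1996.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

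## A PROOFS

### A.1 Upper bounds

A δ-perturbation changes each distance by at most $2\delta$. The same then holds for order statistics and maxima of distances, and so for all core distances and weights.

**Lemma 2 (two ways to split).** *Let $C$ be a cluster with at least two points.*

(a) *$\delta_{\rm split}\le\varepsilon/2$.*

(b) *If $B\subsetneq C$ is a component at a level $0<s<\varepsilon$, then $\delta_{\rm split}\le(\varepsilon/s-1)(|B|+1)\varepsilon$.*

*Proof.* (a) Take a point of $C$ with the largest first coordinate. Increase this coordinate by slightly more than $\varepsilon/2$, and decrease it by the same amount for the rest of $C$.

(b) Put the origin at a point of $B$. Let $\lambda=\varepsilon/s-1$, and let $\Pi$ be the nearest-point projection onto the ball $K$ of radius $(|B|+1)\varepsilon$ about the origin. Apply $f(x)=x+\lambda\Pi(x)$ to all points. The displacement is within the stated bound. Since $\langle\Pi(x)-\Pi(y),x-y\rangle\ge0$, the map $f$ decreases no distance. Inside $K$, it multiplies distances by $\varepsilon/s$.

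Suppose that a pair $i,j$ with $i\in B$ has weight at most ε afterward. This weight is witnessed by $i$, $j$, and μ neighbors of each. All these points were originally within $2\varepsilon$ of $x_i$. As $\|x_i\|\le(|B|-1)\varepsilon$, they were in $K$. Thus $w(i,j)\le s$ originally, and $j\in B$. No edge leaves $B$ after the perturbation, so $C$ is split. □

*Proof of Proposition 1.* The bound on the change of weights gives $\delta_{\rm split}\ge(\varepsilon-a)/2$ and $\delta_{\rm merge}\ge(b-\varepsilon)/2$. Hence $\delta^*\ge\delta_0$.

If $b$ is finite, take a pair of weight $b$ from different clusters. The ball of radius $3b/2$ about its midpoint contains both points and μ nearest neighbors of each. Contract the points of this ball toward its center by the factor $\varepsilon/b$. The pair becomes an edge, so

$$\delta_{\rm merge}\le\tfrac32(b-\varepsilon).\tag{2}$$

For $\mu=1$, only the two points have to move, and $\delta_{\rm merge}=(b-\varepsilon)/2$. These bounds give the upper estimates in (c). The threshold $(a+b)/2$ gives the lower estimate.

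Now let $a$ be finite. If $a<\varepsilon/2$, Lemma 2(a) gives $\delta_{\rm split}\le\varepsilon-a$. Otherwise, at every positive level $s<a$, some cluster is disconnected and has a component with at most $N/2$ points. Letting $s\uparrow a$ in Lemma 2(b) gives

$$\delta_{\rm split}\le(\varepsilon-a)\frac{\varepsilon}{a}\Big(\frac N2+1\Big)\le(N+2)(\varepsilon-a).$$

Together with (2), this proves (a).

For (b), take a layout with a U-shaped block $A$, a single edge $B$ between its arms, and one station $(A,B,A)$. It has no good coloring, and $N=\Theta(\mu L)$. Lemma 1(b), proved below, gives the claim. □

*Proof of Theorem 1.* Scale so that $\varepsilon=1$, and note that $r\ge4$. If $b$ is finite, a rational number in $[(b-1)/4,(b-1)/2]$ certifies $\delta_{\rm merge}$ within a factor six, by (2). It remains to certify $\delta_{\rm split}$ and return the smaller of the two numbers. If all clusters are single points, $\delta_{\rm split}=\infty$. If $a=1$, then $\delta^*=0$ by Proposition 1(a). Assume that neither case holds.

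Let $V$ be the span of the differences $x_i-x_j$. Gram–Schmidt orthogonalization and scaling give an orthogonal rational basis $v_1,\dots,v_k$ of $V$, with $k<N$ and $1\le\|v_l\|\le2$.

We describe a test for a rational $\delta>0$. If it passes, $\delta_{\rm split}\ge\delta$. If it fails, $\delta_{\rm split}\le7r\delta$.

1. If $\delta\ge1/r$, fail.
2. Compute the components at level $1-2\delta$, called parts. Ignore the clusters that consist of one part. If a remaining cluster has a part with at most $r$ points, fail.
3. For every remaining cluster $C$ and every partition $C=A\cup A'$ into two nonempty unions of parts, test the following linear system in vectors $u_i\in V$, $i\in C$:
$$\begin{aligned}
|\langle u_i,v_l\rangle|&\le2\delta &&(i\in C,\ l\le k),\\
\|x_i-x_j\|^2+2\langle x_i-x_j,u_i-u_j\rangle&\ge1-4\delta^2 &&(i\in A,\ j\in A').
\end{aligned}\tag{3}$$
Fail if one of the systems is feasible. Otherwise pass.

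Step 3 solves at most $N2^{N/r}$ rational linear programs.

*A pass is correct.* Suppose that a δ-perturbation with displacements $u_i$ splits $C$. Every part stays connected, so $C$ is one of the clusters examined in step 3. Its parts have more than one point each. All its core distances are therefore at most $1-2\delta$ before the perturbation and at most one afterward. Hence some partition $A,A'$ in step 3 satisfies, for all $i\in A$ and $j\in A'$,

$$1<\|x_i+u_i-x_j-u_j\|^2\le\|x_i-x_j\|^2+2\langle x_i-x_j,u_i-u_j\rangle+4\delta^2 .$$

The orthogonal projections of the $u_i$ onto $V$ solve (3), so the test does not pass.

*A failure is correct.* In step 1, Lemma 2(a) gives $\delta_{\rm split}\le1/2\le r\delta$. After step 1 we have $\delta<1/4$. In step 2, Lemma 2(b) then gives $\delta_{\rm split}\le4\delta(r+1)\le5r\delta$.

In step 3, a solution of (3) has $\|u_i\|\le2\delta\sqrt N$. Put the origin at a point of $C$, so that $\|x_i\|\le N$ on $C$. Let $\lambda=4\delta^2<1/4$, and move each point of $C$ to $(1+\lambda)(x_i+u_i)$. Every squared distance between $A$ and $A'$ is now at least $(1+\lambda)^2(1-\lambda)>1$, so $C$ is split. Since $\delta N\le N/r\le r$, the displacement is at most

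$$\tfrac54\cdot2\delta\sqrt N+4\delta^2N\le7r\delta .$$

*The search.* Run the test for $\delta=1,\frac12,\frac14,\dots$ until it passes. It fails for $\delta=1$, and it passes once $\delta<1/r$ and $2\delta\le1-a$. The number $1-a^2$ is a positive rational of polynomial bit length, so there are polynomially many tests. The first δ that passes satisfies $\delta\le\delta_{\rm split}\le14r\delta$. For polynomial time, take $r=\lceil N/\log_2N\rceil$. □

### A.2 Proof of Lemma 1

*The blocks stay connected and disjoint.* Each layer $F_i$ is connected and contains $(0,y_i)$ and $(8L,y_i)$. For $i<j$, the layer $F_i$ lies strictly below $F_j$ at every $x$:

- If $\pi(x)\le i$, then $F_j$ has only the height $y_j$, and $F_i$ has heights at most $y_i<y_j$.
- If $\pi(x)>i$, then $F_i$ has only the height $y_i^-$, and $F_j$ has heights at least $y_j^->y_i^-$.

A fold occupies heights in $[y_0-8,y_h]$, and the original rows are ten apart. In its slab and plane, this range contains no other wire and is disjoint from the ranges of the other folds.

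*Distances between blocks.* Treat the μ copies of a point as one point. The blocks are disjoint unions of edges of the grid $\mathbb Z\times2\mathbb Z\times2\mathbb Z$. Two disjoint edges of this grid are separated by at least one in $x$, or by at least two in $y$ or $z$. Squared distances in $X_L$ are multiples of $1/4$. Two points of different blocks are therefore either at distance at least $\sqrt5/2$, or of the form $(x,y,z)$ and $(x+1,y,z)$ with $x\in\mathbb Z$. Call a pair of the second kind a *contact*.

Neither point of a contact has a wire edge toward the other. A point with integer $x$ strictly inside a slab has wire edges on both sides, unless it lies on a vertical segment of a fold. These segments are at least two units from the slab boundaries, and every slab has width at least two. Both points of a contact therefore lie on vertical segments of one fold, in the consecutive layers $\pi(x)$ and $\pi(x+1)$.

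Conversely, in every fold the point $p_j=(j,y_0)$ lies in layer $\pi(j)$ for $j=0,\dots,8L$. Consecutive points $p_j$ form contacts.

All core distances are at most $1/2$, and every block is connected at level $1/2$. The contacts connect all blocks at level one, and no lower level joins two blocks. Hence $X_L$ is one cluster, $a=1$, and $\delta_0=1/(8L^2)$.

*Part (a).* The contacts between different colors form disjoint horizontal paths. Every station has two consecutive layers $i,i+1$ of the same color. A period of π consists of $2h$ unit intervals, and two of them join the layers $i$ and $i+1$. Every path therefore has at most $2h-2\le6$ contacts.

On a path $q_0,\dots,q_k$, listed from left to right, move $q_j$ horizontally by $(j-k/2)s$. Leave all other points in place. No point moves by more than $3s$, and each contact between different colors now has length $1+s$. Every other pair of different colors has distance at least $\sqrt5/2-6s>1+s$. Letting $s\downarrow1/(4L^2)$ gives $\delta^*\le6\delta_0$.

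*Part (b).* Let $\delta=1/(4L)$ and $t=1/(4L^2)$, and suppose that a δ-perturbation splits $X_L$. All core distances stay below one, and all blocks stay connected. Color one new component with the first color and all others with the second. Points of different colors are then more than $1+t$ apart.

This coloring is not good, so some station alternates. Its points $p_0,\dots,p_{8L}$ alternate in color. Let $u_j$ be their displacements and $e$ the unit vector in direction $x$. For every $j<8L$,

$$1+2t<\|e+u_{j+1}-u_j\|^2\le1+2\langle e,u_{j+1}-u_j\rangle+4\delta^2 .$$

When we sum over $j$, the inner products telescope to $\langle e,u_{8L}-u_0\rangle\le2\delta$. Hence

$$t<\frac{\delta}{4L}+2\delta^2=\frac3{16L^2},$$

a contradiction. Thus $\delta^*\ge1/(4L)=2L\delta_0$. □

### A.3 Proofs of the hardness statements

*Proof of Theorem 2.* Take a monotone formula with a drawing as in Section 2. Add parallel legs so that every clause has three. Choose the coordinates to be polynomially bounded multiples of ten, with no leg at the top end of a variable segment. If a leg of another clause lies between two legs of a clause on the same side, it is shorter than they are, because the drawing has no crossings. Now erase the clause segments.

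*Blocks.* Let $(0,q)$ be the top end of the segment of a variable $v$. The block $v$ consists of the segment, its legs, and a stub from $(0,q)$ to $(2,q)$. Give $T$ a horizontal finger from $(-1,q+1)$ to $(2,q+1)$. Enclose everything in the interior of a grid rectangle. Let $S$ be the grid graph induced by the unused vertices of the rectangle with $x\ge1$. Let $T$ consist of the fingers and the grid graph induced by the vertices of the rectangle with $x\le-1$ that belong to no variable.

*Stations.* In the slab $1\le x\le2$, the edges at heights $q-1,q,q+1$ form the station $(S,v,T)$.

For a positive clause with legs of length ℓ, consider the slab $\ell-1\le x\le\ell$. In each of the two gaps between consecutive legs of the clause, delete all but one of the edges of $S$ that cross this slab. No other leg, stub or finger reaches the slab in these gaps. The five remaining edges form the station required by (1). Treat negative clauses symmetrically, with $T$ in place of $S$. Clauses on one side with equal ℓ occupy disjoint ranges of heights, so the stations are edge-disjoint.

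*Connectivity.* All obstacles in the right half are horizontal paths that start at the axis. The right neighbor of a vertex of $S$ is therefore again in $S$, up to the last column. If the edge to this neighbor was deleted, we move vertically within the gap to the edge that was kept. Every vertex of $S$ thus reaches the last column, which is a path in $S$. The same argument applies to $T$. The variable stations connect all blocks under the neighbor relation.

We have built a planar layout that has a good coloring exactly when the formula is satisfiable. The set $X_L$ has $N\le pL$ points, where $p\ge3$ is polynomial in the size of the formula. Choose $L=(4p)^{\lceil1/\eta\rceil}$, which is also polynomial. Then $N^{1-\eta}\le pL^{1-\eta}\le L/4$, so $2L>6N^{1-\eta}$. Lemma 1 gives the stated gap. □

*Proof of Corollary 1.* Use the same layout with $\mu=1$.

(a) Let $L=10$, and center a disk of radius $1/40$ at every point. The centers are at least $1/2$ apart, so the disks are disjoint. If the formula is unsatisfiable, the optimum is at most $1+1/400$ by Lemma 1(b). If it is satisfiable, Lemma 1(a) with $s=1/120$ shows that the optimum is at least $1+1/120$. The ratio of these values exceeds $1.005$.

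(b) Fix $L>50$ and let $g=1/(2L)$. Add one point at distance $b=1+g$ to the right of a rightmost point. The thresholds in $[1,b)$ all give the same two clusters.

If the formula is unsatisfiable, take $\varepsilon=1+g^2$. Then $\delta_{\rm split}\ge g/2$ by Lemma 1(b), and $\delta_{\rm merge}=g(1-g)/2$. If it is satisfiable, Lemma 1(a) gives, at every $\varepsilon\in[1,b)$,

$$\delta^*\le\min\{3(\varepsilon-1),\,(b-\varepsilon)/2\}\le3g/7 .$$

The ratio $\frac76(1-g)$ tends to $7/6$ as $L$ grows. □

*Proof of Theorem 3.* Take a 3-SAT formula with $m$ clauses. For every variable $v$, add a variable $\bar v$ and the clauses $v\vee\bar v$ and $\neg v\vee\neg\bar v$. Replace $\neg v$ by $\bar v$ in the original clauses. The new formula is monotone and equisatisfiable, and its stations (1) have $M=O(m)$ edges in total.

List these edges station by station, and draw the $j$-th from $(0,j,0)$ to $(1,j,0)$. Number the blocks $1,2,\dots$, and give block $k$ a trunk from $(-k,1,1)$ to $(-k,M,1)$. If edge $j$ belongs to block $k$, join it to the trunk by the path

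$$(0,j,0)\to(-k,j,0)\to(-k,j,1).$$

This is a layout with $O(m^2)$ edges. Only one slab contains stations, only the $M$ station edges cross it, and every fold has bounded height. For $L\ge\max\{m,10\}$, we can thus construct $X_L$ in time polynomial in $L$, with $L\le N\le CmL$ for a constant $C=C(\mu)$. By Lemma 1, certifying any factor below $L/3$ decides the formula.

(a) Let $L=2^{\lceil\gamma m\rceil}$ for a small rational constant $\gamma>0$. Then $N/\log_2N\le CL/\gamma$, so a factor $o(N/\log N)$ is below $L/3$ for large $m$. A polynomial-time algorithm would decide the formula in time $2^{O(\gamma m)}$, where the constant in the exponent does not depend on γ. For small γ, this contradicts ETH.

(b) Choose an integer $L$ between $Km^{\beta/(1-\beta)}$ and twice this value, for a large constant $K$. Since $\beta\ge1/2$, we have $L\ge m$. Moreover,

$$N^\beta/L\le(Cm)^\beta L^{\beta-1}\le C^\beta K^{\beta-1},$$

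so a factor $O(N^\beta)$ is below $L/3$ once $K$ is large enough. Finally, $N^{1-\beta}\le(CmL)^{1-\beta}=O(m)$. The stated running time would decide the formula in time $2^{o(m)}$, which contradicts ETH. □
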